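# The Highest Sustainable Welfare Floor When Only Consumption Is Observed

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how high the expected utility of every generation can be kept forever, from a finite initial wealth, when a trustee invests for beneficiaries who observe only the consumption history. Returns follow a Lévy process modulated by a finite irreducible Markov chain and admit no unbounded profit with bounded risk. The market may be incomplete and constrained, and it need not contain a risk-free asset. Let utility be bounded, nondecreasing and continuous at zero, and let the discount function be nonincreasing and integrable. Then the supremum of the sustainable floors is the expected utility of consuming nothing until an exponential time and being satiated afterwards. The rate of this time is the positive part of $\sup_{\gamma>1}(\gamma-1)g(\gamma)$, where $g(\gamma)$ is the optimal long-run certainty-equivalent return at relative risk aversion $\gamma$. In the Black–Scholes market with Sharpe ratio $\theta$ and interest rate $r<0$, where fully informed beneficiaries can be guaranteed nothing, the rate is $\frac12(\theta-\sqrt{2|r|})_+^2$. In the model of Jeon and Kwak, where $r>0$, withholding information strictly raises the optimal value at every wealth above their minimum. For bounded utility in that model, we also find the exact leading-order cost of the floor as $r\downarrow0$.

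**Keywords:** consumption and investment, welfare constraints, sustainability, general utility, information design, large deviations

## 1 Introduction

This study asks which levels of welfare can be guaranteed forever in a risky market. A floor is *sustainable* if some finite initial wealth keeps continuation utility above it at every date and after every history. The floor can be the outside option of the members of a fund, or a standard owed to all generations. For deterministic economies, the question goes back to Solow (1974) and Cass and Mitra (1991).

Jeon and Kwak (2022) solve the consumption and investment problem under such a floor in a Black–Scholes market with interest rate $r>0$. They show that the welfare floor acts as a wealth floor. At that wealth the agent holds only the risk-free asset, and the required amount is of order $1/r$. Their guarantee therefore rests on a safe perpetuity. None is available if all investment is risky, or if the safe rate does not exceed population growth. Campbell and Martin (2025) obtain sustainable consumption above the safe rate from a different requirement, that welfare is not expected to decline. With CRRA utility and i.i.d. returns, society may then consume the certainty-equivalent return on its wealth, but the welfare of an unlucky generation can be arbitrarily low.

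We show that a floor on the level of welfare can be sustained without a safe perpetuity, and we find its exact limit. Continuation utility is a conditional expectation, so the answer depends on what the beneficiaries know. The one thing that cannot be withheld from them is consumption itself. We therefore condition on the consumption history, and the resulting limit bounds what any disclosure policy can achieve.

Our main result, Theorem 1, holds in every finite-regime Lévy market with no unbounded profit with bounded risk. Let $u$ be bounded, nondecreasing and continuous at zero, and let $h$ be a nonincreasing discount function with integral one. The supremum of the sustainable floors is

$$P^*=u(\infty)-\big(u(\infty)-u(0)\big)\int_0^\infty e^{-\lambda^*s}h(s)\,ds,\qquad \lambda^*=0\vee\sup_{\gamma>1}(\gamma-1)g(\gamma).\tag{1}$$

Here $g(\gamma)$ is the optimal long-run certainty-equivalent return at relative risk aversion $\gamma$. The market thus enters through one number, built from the rates that appear in Campbell and Martin (2025). If $u$ is unbounded above and $\lambda^*>0$, every floor is sustainable.

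The difficulty is that consumption is both the control and the signal. A cut in consumption is bad news, and a long cut is worse news. The filtration in the constraint depends on the strategy, so the usual duality with a nondecreasing multiplier adapted to a fixed filtration is unavailable. We show instead that a floor forces long spells of poverty to be exponentially unlikely, and we identify the best exponent that investment can deliver. For the converse, we hide necessary suspensions of consumption among rare artificial ones.

As an example, we treat the Black–Scholes market. For $r\le0$, an explicit rule without randomization approaches (1), and we determine $P^*$ for the HARA utilities with basic support considered by Jeon and Kwak (2022). For $r>0$, we show that their policy can be strictly improved by withholding information whenever wealth exceeds their minimum.

Our study is closest to Jeon and Kwak (2022) and its finite-horizon extension by Ha et al. (2026). Both assume full information and a positive safe rate. That information can destroy insurance is due to Hirshleifer (1971), and Dang et al. (2017) use this idea to explain the opacity of intermediaries. Ely and Szydlowski (2020) design information to keep an agent from quitting. The link between shortfall probabilities and power utility comes from Stutzer (2003), Pham (2003) and Hata et al. (2010), and $\lambda^*$ is the downside exponent of that literature at target growth zero. Our contribution is to show that this exponent determines the sustainable welfare floors. Lemma 1 is a variant of the lemma of Khas'minskii (1959). The use of independent noise to control conditional probabilities in Lemma 2 is borrowed from Liggett et al. (1997).

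Section 2 sets up the model, and Section 3 studies an auxiliary investment problem. Section 4 gives the two estimates behind Theorem 1, which is stated in Section 5. Section 6 contains examples, and Section 7 concludes. The proofs are collected in the Appendix.

## 2 Model

**Preference:** A trustee commits to a strategy that delivers consumption $c_t\ge0$. The beneficiaries know the strategy. Their information $\mathcal G_t$ is the completion of $\sigma(c_s:s\le t)$, and their welfare is

$$\mathcal W_t=\mathbb E\left[\int_0^\infty h(s)u(c_{t+s})\,ds\,\Big|\,\mathcal G_t\right].$$

The *welfare constraints* are

$$\mathcal W_t\ge P\quad\text{a.s., for every }t\ge0.\tag{2}$$

**Assumption 1.** *The function $u:[0,\infty)\to\mathbb R$ is nondecreasing, nonconstant and continuous at $0$. The function $h:[0,\infty)\to[0,\infty)$ is nonincreasing, and $\int_0^\infty h(s)\,ds=1$.*

This covers exponential discounting, declining discount rates and generations with finite lives. We write $\hat h(\lambda)=\int_0^\infty e^{-\lambda s}h(s)\,ds$, with $\hat h(\infty)=0$.

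**Financial Market:** Let $Z$ be an irreducible Markov chain on a finite set of regimes, and let $R$ be the vector of cumulative returns on finitely many assets. We assume that $(Z,R)$ is a Markov additive process on its canonical space, with law $\mathbb P_z$ when $Z_0=z$. Thus $R$ is a Lévy process within each regime and may jump when the regime changes. We fix an initial regime $z_0$ and omit it from $\mathbb P$ and $\mathbb E$.

A portfolio is a predictable, $R$-integrable process $\pi$ of proportions of wealth with $\pi_t\cdot\Delta R_t>-1$ and $\pi_t\in\Pi(Z_{t-})$. The constraint sets $\Pi(z)$ are arbitrary Borel sets. We call the solution of $dS_t=S_{t-}\pi_t\cdot dR_t$, $S_0=1$, a *fund*, and we write $\mathcal S_z$ for the set of funds under $\mathbb P_z$.

We use two standard consequences of the strong Markov property at a finite stopping time $\tau$.

* **(M1) Conditioning.** Given the past at $\tau$, the process $(Z_{\tau+\cdot},S_{\tau+\cdot}/S_\tau)$ a.s. has the law of $(Z,S')$ under $\mathbb P_{Z_\tau}$, for some $S'\in\mathcal S_{Z_\tau}$ depending on that past.
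* **(M2) Pasting.** Given $S^z\in\mathcal S_z$ for each $z$, following a fund until $\tau$ and then starting $S^{Z_\tau}$ afresh gives a fund. This can be repeated along stopping times that increase to infinity.

**Assumption 2.** *Each $\mathcal S_z$ is nonempty, and $\lim_{L\to\infty}p(1,L)=0$, where*

$$p(T,L)=\max_z\sup_{S\in\mathcal S_z}\mathbb P_z\Big(\sup_{t\le T}S_t>L\Big).$$

This is the condition of no unbounded profit with bounded risk (see Karatzas and Kardaras (2007)). It holds if there is a state price density. By (M1), $p(n,L^n)\le np(1,L)$ for $L\ge1$, so $p(T,L)\to0$ for every $T$.

**The Budget Constraint and Admissible Strategies:** The trustee's filtration $(\mathcal F_t)$ is generated by the market and an independent uniform random variable $U$, which allows randomization. A strategy consists of a fund $S$, which may depend on $U$, and a progressively measurable $c\ge0$. Wealth is $X_t=S_t(x-\int_0^tc_s/S_s\,ds)$. The strategy is admissible from $x$ if wealth stays nonnegative, that is,

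$$\int_0^\infty\frac{c_t}{S_t}\,dt\le x\quad\text{a.s.}\tag{3}$$

**Problem 1 (Sustainability Problem).** *Let $\bar x(P)$ be the infimum of the $x$ from which some admissible strategy satisfies (2). Find $P^*=\sup\{P:\bar x(P)<\infty\}$.*

**Remark 1.** If (2) holds with a larger filtration in place of $(\mathcal G_t)$, then it holds as stated. We speak of *full information* when $\mathcal G_t$ is replaced by $\mathcal F_t$. The constraint of Jeon and Kwak (2022) is the case of full information and $h(s)=\beta e^{-\beta s}$. Our $P$ is their $\beta P$, and our wealth includes their capitalized labor income.

Under full information, a welfare guarantee requires a perpetual capital guarantee.

**Proposition 1.** *Let $u$ be bounded. If a floor $P>u(0)$ is sustainable under full information, then some fund a.s. stays above a positive constant forever.*

*Proof.* See Appendix A. □

We solve Problem 1 in three steps.

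1. We find the best exponential rate at which a fund can recover from losses.
2. We show that a strategy satisfying (2) must recover at a rate determined by $P$.
3. We turn a fund with a given recovery rate into a strategy satisfying (2).

## 3 A Recovery Problem

For $0<\gamma\ne1$, define

$$g(\gamma)=\limsup_{t\to\infty}\frac1t\log\sup_{S\in\mathcal S_{z_0}}\big(\mathbb E[S_t^{1-\gamma}]\big)^{1/(1-\gamma)},$$

and let $\lambda^*\in[0,\infty]$ be as in (1). For a fund $S$, put $\tau(y)=\inf\{t\ge0:\log S_t\ge y\}$.

**Problem 2 (Recovery Problem).** *For which $\lambda>0$ is*

$$f_z(y;\lambda)=\inf_{S\in\mathcal S_z}\mathbb E_z\big[e^{\lambda\tau(y)}\big]$$

*finite at $z=z_0$ for every $y$?*

The threshold is $\lambda^*$. The proof uses subadditivity and requires neither convex constraints nor a Bellman equation.

**Proposition 2.**

*(a) If $\lambda>0$ and $f_{z_0}(y;\lambda)<\infty$ for all $y$, then $\lambda\le\lambda^*$.*

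*(b) If $0<\lambda<\lambda^*$, there are a fund $S$ and constants $q,\delta,C>0$ such that*

$$\mathbb P\big(S_s<\varepsilon e^{\delta s}\text{ for some }s\ge t\big)\le C\varepsilon^qe^{-\lambda t}\quad\text{for all }\varepsilon>0,\ t\ge0.\tag{4}$$

*Proof.* See Appendix B. □

## 4 Solution Analysis

The two lemmas of this section do not use the structure of the market. The first limits the probability of long poverty under a welfare floor.

**Lemma 1.** *Let $u(0)=0$ and $u(\infty)=1$. Suppose that $c$ satisfies (2) and that $\lambda>0$ satisfies $1-\hat h(\lambda)<P$. Then for every $b>0$ there is $C$ such that*

$$\mathbb P\left(\int_0^tc_s\,ds\le b\right)\le Ce^{-\lambda t}\quad\text{for all }t\ge0.$$

*Proof.* See Appendix C. □

The converse must turn an unconditional estimate into one that holds after every observed history, however unlikely. We divide time into blocks of length $T$. In block $n$, an alarm at time $\zeta_n$ forces payments to stop for the rest of the block. The process $J$ below indicates when payments are made.

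**Lemma 2.** *Let $\lambda,T>0$, $0<\eta<1$ and $\Gamma=4e^{\lambda T}/\eta$. For $n\ge0$, let $\zeta_n$ be a stopping time of the market with values in $[nT,(n+1)T)\cup\{\infty\}$. Suppose that*

$$\sum_{n\ge0}\Gamma^{n+1}\,\mathbb P(\zeta_n<\infty)\le\eta.\tag{5}$$

*Then there is a right-continuous, $(\mathcal F_t)$-adapted, $\{0,1\}$-valued process $J$ that vanishes on each $[\zeta_n,(n+1)T)$ and satisfies*

$$\mathbb P\big(J_{t+s}=0\mid J_v,\ v\le t\big)\le e^{-\lambda s}+3\eta\quad\text{for all }t\ge0,\ 0\le s\le T.\tag{6}$$

*Proof.* See Appendix D. □

The alarms may depend on each other arbitrarily, and their laws may be singular. This matters when there is no risk-free asset, because payments cannot then be funded in advance.

## 5 Sustainability Theorem and Strategies

Combining these estimates solves Problem 1.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) If $u$ is bounded, then*

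$$P^*=\hat h(\lambda^*)\,u(0)+\big(1-\hat h(\lambda^*)\big)\,u(\infty).$$

*In particular, for $h(s)=\beta e^{-\beta s}$ and $\lambda^*<\infty$,*

$$P^*=\frac{\beta u(0)+\lambda^*u(\infty)}{\beta+\lambda^*}.$$

*(b) If $u$ is unbounded and $\lambda^*>0$, then $P^*=\infty$.*

*In both cases, each $P<P^*$ is sustained by a strategy whose consumption takes at most two values.*

*Proof.* See Appendix E. □

**Remark 2.** The sustainable share $1-\hat h(\lambda^*)$ of the range of utility does not depend on the shape of $u$. It does depend on what the beneficiaries learn. If $\lambda^*>0$ and we required only $\mathbb E[\mathcal W_t]\ge P$, then (4) would make every $P<u(\infty)$ feasible. The gap $u(\infty)-P^*$ is the cost of the information that consumption reveals.

**Remark 3.** Let $u$ be bounded, and suppose that $\lambda^*>0$ but no fund stays above a positive constant. Then no floor above $u(0)$ is sustainable under full information, while $P^*>u(0)$. Since $X_t\le xS_t$, the sustaining strategies have no positive wealth floor. The equivalence of welfare floors and wealth floors therefore depends on full information.

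## 6 Examples and Implications

**No risk-free asset.** Suppose that the only investment is a technology $S$ whose logarithm is a Lévy process. Then $\lambda^*=\sup_{q\ge0}(-\log\mathbb E[S_1^{-q}])$. If $\log S_t=bt+\sigma B_t$, with $b,\sigma>0$ and $B$ a Brownian motion, then $\lambda^*=b^2/(2\sigma^2)$. For bounded $u$ and exponential discounting, the sustainable share is $b^2/(b^2+2\beta\sigma^2)$. Under full information it is zero.

**The Black–Scholes market.** Let there be a risk-free rate $r\in\mathbb R$ and a risky asset with volatility $\sigma$ and Sharpe ratio $\theta>0$, without portfolio constraints. When consumption is measured per head, $r$ is net of population growth. The state price density is $\mathcal H_t=e^{-(r+\theta^2/2)t-\theta B_t}$. Admissibility implies $\mathbb E\int_0^\infty\mathcal H_tc_t\,dt\le x$, and every $c$ satisfying this strictly can be financed (Karatzas and Shreve (1998), Chapter 3).

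Here $g(\gamma)=r+\theta^2/(2\gamma)$, so

$$\lambda^*=\begin{cases}\infty,&r>0,\\[2pt] \frac12\big(\theta-\sqrt{2|r|}\big)_+^2,&r\le0.\end{cases}\tag{7}$$

For $r<0$, no fund stays above a positive constant, because $\mathbb E[\mathcal H_tS_t]\le1$ and $\mathbb E[\mathcal H_t]\to\infty$. For instance, $r=-0.01$, $\theta=0.4$ and $\beta=0.04$ give a sustainable share of about $0.455$, against zero under full information.

In this market no artificial suspensions are needed.

**Proposition 3.** *Let $r\le0$ and $\theta>\sqrt{2|r|}$. Take $K,T,\delta>0$ with $v:=\sqrt{2(\delta+|r|)}<\theta$, and let $S$ hold the constant proportion $v/\sigma$ in the risky asset. Set*

$$c_t=\begin{cases}K,&\text{if }S_s\ge e^{\delta s}\text{ for some }s\in[(t-T)_+,t],\\0,&\text{otherwise.}\end{cases}$$

*This plan costs at most $Ke^{(\delta+|r|)T}/\delta$, and*

$$\mathcal W_t\ge u(0)+\big(u(K)-u(0)\big)\int_0^Th(s)\big(1-e^{-(\theta-v)^2s/2}\big)\,ds.$$

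*The bound remains valid if the beneficiaries are told at each date whether $S_t\ge e^{\delta t}$. It tends to $P^*$ as $\delta\downarrow0$ and $K,T\to\infty$.*

*Proof.* See Appendix F. □

The trustee may thus report whether the fund is behind its target, while withholding the size of the deficit. The limiting volatility $\sqrt{2|r|}$ of the fund depends neither on preferences nor on the risk premium.

**HARA utility.** Consider $u(c)=(c+a)^{1-\gamma}/(1-\gamma)$, where $a$ is a basic support that cannot be stored. Let $\gamma>1$, $a>0$, $r\le0$ and $h(s)=\beta e^{-\beta s}$. Theorem 1 gives $P^*=u(c^*)$, where

$$c^*+a=a\,(1+\lambda^*/\beta)^{1/(\gamma-1)}.$$

However large the initial wealth, the guarantee cannot exceed this multiple of the basic support. For $\gamma<1$, rare large payments can sustain welfare even when $\lambda^*=0$.

**Proposition 4.** *In the Black–Scholes market, let $u$ be HARA with $0<\gamma<1$ and $a\ge0$. Then $P^*=\infty$ if $r+\theta^2/(2\gamma)>0$, and $P^*=u(0)$ otherwise.*

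*Proof.* See Appendix G. □

This is exactly the condition for the sustainable consumption rate of Campbell and Martin (2025) to be positive.

**A positive risk-free rate.** We now take the setting of Jeon and Kwak (2022). Let $r>0$, $h(s)=\beta e^{-\beta s}$ and $u(0)<P<u(\infty)$. Let $u$ also be strictly increasing, strictly concave and continuously differentiable on $(0,\infty)$, with $u'(\infty)=0$. Let $I$ be the inverse of $u'$, extended by zero, and let $-m$ be the negative root of $\frac{\theta^2}2n^2+(\beta-r-\frac{\theta^2}2)n-\beta=0$. Assume $\int_0^1y^mI(y)\,dy<\infty$, which is automatic for bounded $u$.

Their Lemma 3 and Theorems 1 and 2 give the following under full information. There is a unique $\bar\nu>0$ satisfying the first equation below, it obeys $u(I(\bar\nu))<P$, and the least feasible wealth $\bar x^F(P)$ is given by the second:

$$m\int_0^1s^{m-1}u(I(\bar\nu s))\,ds=P,\qquad r\bar x^F(P)=I(\bar\nu)+\frac{P-u(I(\bar\nu))}{\bar\nu}.\tag{8}$$

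For $x>\bar x^F(P)$, the maximal initial welfare $V^F(x,P)$ is attained by $c_t=I(\bar\nu e^{-\xi_t})$. Here $\xi$ is the process $\xi_0+(r-\beta+\theta^2/2)t+\theta B_t$ reflected at $0$, and $\xi_0>0$ is fixed by the budget. Welfare at time $t$ is $w(\xi_t)$, where $w$ is increasing and $C^2$, with $w(0)=P$ and $w'(0)=0$.

**Theorem 2.** *In this setting the following hold.*

*(a) For every $x>\bar x^F(P)$, some strategy admissible from $x$ satisfies (2) and has $\mathcal W_0>V^F(x,P)$.*

*(b) Let $u$ be bounded, and let $c_0$ be the least $c\ge0$ with $u(c)\ge P-\frac{\theta^2}{2\beta}(u(\infty)-P)$. For fixed $\theta$ and $\beta$,*

$$\lim_{r\downarrow0}r\bar x(P)=c_0<\lim_{r\downarrow0}r\bar x^F(P).$$

*Proof.* See Appendix H. □

**Partial disclosure.** When some returns are public, the unobserved part of the market decides whether any floor can be sustained.

**Proposition 5.** *Let $u$ be bounded. Consider a Black–Scholes market with two risky assets, driven by independent Brownian motions $B^1,B^2$, with Sharpe ratios $\theta_1,\theta_2>0$. Suppose that the beneficiaries observe $B^1$ as well as consumption. Some floor above $u(0)$ is sustainable if $r+\theta_2^2/2>0$, and none is if $r+\theta_2^2/2<0$.*

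*Proof.* See Appendix I. □

## 7 Concluding Remarks

We have found the supremum of the welfare floors that can be sustained forever when beneficiaries observe only consumption, for bounded utility in finite-regime Lévy markets. It depends on the market only through $\lambda^*$, and it can be nontrivial when no investment is safe. Under full information, by contrast, a nontrivial floor requires a fund that never falls below a positive level.

We have not determined whether $P^*$ itself is sustainable, nor the optimal strategy under (2) for a given wealth. Unbounded utility with $\lambda^*=0$ is treated only in Proposition 4. The exact limit under partial disclosure and the case of logarithmic utility without basic support remain open.

# Appendix

Throughout, we normalize $u(0)=0$, and $u(\infty)=1$ when $u$ is bounded. In the bounded case, continuity at zero gives for each $\varepsilon>0$ a constant $C_\varepsilon$ with

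$$u(c)\le\varepsilon+C_\varepsilon c\quad\text{for all }c\ge0.\tag{9}$$

## A Proof of Proposition 1

By (3), $\int_t^{t+T}c_s\,ds\le X_t\sup_{s\le T}S_{t+s}/S_t$. Hence (M1) and (9) give, for all $\varepsilon,T,L>0$,

$$\mathbb E\left[\int_0^\infty h(s)u(c_{t+s})\,ds\,\Big|\,\mathcal F_t\right]\le\varepsilon+\int_T^\infty h(s)\,ds+p(T,L)+h(0)C_\varepsilon LX_t.$$

Take the infimum over rational $\varepsilon,T,L$ and cap it at $1$. This gives a bounded nondecreasing function $\omega$ with $\omega(0+)=0$ and

$$\mathbb E\left[\int_0^\infty h(s)u(c_{t+s})\,ds\,\Big|\,\mathcal F_t\right]\le\omega(X_t).\tag{10}$$

Choose $x_1>0$ with $\omega(x_1)<P$. Under full information, $xS_t\ge X_t\ge x_1$ a.s. for each $t$. By right-continuity this holds for all $t$ simultaneously. Fixing a typical value of $U$ gives the required fund.

## B Proof of Proposition 2

Irreducibility gives $\min_{z,z'}\mathbb P_z(Z_1=z')>0$. By Assumption 2, there are therefore $\ell>0$ and $\kappa\in(0,1)$ such that

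$$\mathbb P_z\Big(\sup_{t\le1}S_t\le e^\ell,\ Z_1=z'\Big)\ge\kappa\quad\text{for all }z,z'\text{ and }S\in\mathcal S_z.\tag{11}$$

**(a)** Write $f_z(y)=f_z(y;\lambda)$ and $F(y)=\max_zf_z(y)$.

*Step 1: $F$ grows at a positive exponential rate.* Let $y>0$. On the event in (11), a fund must still gain at least $y$ in logarithm after time $1$ to reach $e^{y+\ell}$. By (M1),

$$f_z(y+\ell)\ge\kappa F(y).\tag{12}$$

Taking $z=z_0$ shows that $F$ is finite. Pasting at $\tau(y)$ gives $F(y+y')\le F(y)F(y')$ for $y,y'>0$. Since $F$ is nondecreasing, Fekete's lemma yields

$$q:=\lim_{y\to\infty}\frac{\log F(y)}y=\inf_{y>0}\frac{\log F(y)}y<\infty.$$

Choose $L>1$ with $1-p(1,L)\ge e^{-\lambda/2}$. By (M1), every fund stays at or below $L^n$ on $[0,n]$ with probability at least $e^{-\lambda n/2}$. Thus $F(n\log L+1)\ge e^{\lambda n/2}$, and $q>0$.

Combining (12), $F(y)\ge e^{qy}$ and $f_z\ge1$, we obtain

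$$f_z(y)\ge\kappa e^{q(y-\ell)}\quad\text{for all }z\text{ and all }y\in\mathbb R.\tag{13}$$

*Step 2: construction of a fund.* Fix $0<\lambda'<\lambda$. Choose $y>0$ so large that $M=2F(y)$ satisfies $M^{\lambda'/\lambda}<e^{qy}$. For each $z$, choose $S^z$ with $\mathbb E_z[e^{\lambda\tau(y)}]\le M$.

Set $T_0=0$. At time $T_n$, start $S^{Z_{T_n}}$, and follow it until the time $T_{n+1}$ at which its logarithm has gained at least $y$. The increments $T_{n+1}-T_n$ are conditionally drawn from finitely many laws on $(0,\infty)$, so $T_n\to\infty$. The resulting fund $S$ satisfies $S_{T_n}\ge e^{ny}$. By Jensen's inequality, $\mathbb E[e^{\lambda'T_n}]\le M^{n\lambda'/\lambda}$.

*Step 3: its negative moment.* On $A_n=\{T_n\le t<T_{n+1}\}$, the logarithm of the fund gains at least $ny-\log S_t$ between $t$ and $T_{n+1}$. By (M1) and (13),

$$\mathbb E\big[e^{\lambda(T_{n+1}-t)}\mid\mathcal F_t\big]\ge\kappa e^{q(ny-\ell)}S_t^{-q}\quad\text{on }A_n.$$

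On the other hand,

$$\mathbb E\big[e^{\lambda(T_{n+1}-t)};A_n\big]\le M\,\mathbb E\big[e^{\lambda(T_n-t)};T_n\le t\big]\le M\,\mathbb E\big[e^{\lambda'(T_n-t)}\big]\le M^{1+n\lambda'/\lambda}e^{-\lambda't}.$$

Summing over $n$ gives

$$\mathbb E[S_t^{-q}]\le\frac{Me^{q\ell}}\kappa\,e^{-\lambda't}\sum_{n\ge0}\big(M^{\lambda'/\lambda}e^{-qy}\big)^n.$$

The series converges, so $qg(1+q)\ge\lambda'$. Letting $\lambda'\uparrow\lambda$ gives $\lambda^*\ge\lambda$.

**(b)** Choose $q>0$ and $\lambda_1,\lambda_2$ with $\lambda<\lambda_1<\lambda_2<qg(1+q)$. Put $a_z(t)=\inf_{S\in\mathcal S_z}\mathbb E_z[S_t^{-q}]$. Then $a_{z_0}(T+1)\le e^{-\lambda_2(T+1)}$ for arbitrarily large $T$. By (11) and (M1),

$$a_{z_0}(T+1)\ge\kappa e^{-q\ell}\max_za_z(T).$$

Hence $\max_za_z(T)<e^{-\lambda_1T}$ for some $T>0$. Pasting at the multiples of $T$ gives a fund with $\mathbb E[S_{nT}^{-q}]\le e^{-\lambda_1nT}$ for all $n$.

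Choose $L$ with $p(T,L)\le1/2$. For $b>0$, apply (M1) at the first time in $[nT,(n+1)T]$ at which $S<b$. This gives

$$\mathbb P\Big(\inf_{[nT,(n+1)T]}S<b\Big)\le2\,\mathbb P\big(S_{(n+1)T}\le Lb\big)\le2(Lb)^qe^{-\lambda_1(n+1)T}.$$

Take $\delta=(\lambda_1-\lambda)/q$ and $b=\varepsilon e^{\delta(n+1)T}$. Summing over $n\ge\lfloor t/T\rfloor$ proves (4).

## C Proof of Lemma 1

Choose $\lambda_1>\lambda$, $L<\infty$ and $k>\lambda_1$ such that

$$\alpha:=\Big(1-\frac{\lambda_1}k\Big)\int_0^Le^{-\lambda_1s}h(s)\,ds>1-P.$$

The process $\Theta_t=\exp(-k\int_0^tu(c_s)\,ds)$ is nonincreasing and $(\mathcal G_t)$-adapted. Put

$$\phi(t)=\mathbb E[\Theta_t],\qquad\psi(t)=\mathbb E\big[\Theta_t(1-u(c_t))\big].$$

Then $0\le\psi\le1$, the function $\phi$ is absolutely continuous, and $\psi=\phi+\phi'/k$ a.e. Multiply $1-\mathcal W_t\le1-P$ by $\Theta_t$, take expectations, and use $\Theta_t\ge\Theta_{t+s}$. We obtain

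$$(1-P)\phi(t)\ge\int_0^Lh(s)\psi(t+s)\,ds.\tag{14}$$

For $N\ge1$, let $\rho(t)=\min(e^{\lambda_1t},Ne^{-t})$. This function is integrable and satisfies $\rho'\le\lambda_1\rho$, so $\rho(t)\ge e^{-\lambda_1s}\rho(t+s)$. For $0\le s\le L$, it follows that

$$\int_0^\infty\rho(t)\psi(t+s)\,dt\ge e^{-\lambda_1s}\left(\int_0^\infty\rho\psi\,dt-Le^{\lambda_1L}\right).$$

Integration by parts gives $\int\rho\phi'\ge-1-\lambda_1\int\rho\phi$. Hence $\int\rho\psi\ge(1-\lambda_1/k)\int\rho\phi-1/k$. Integrating (14) against $\rho$ now yields

$$\big(\alpha-(1-P)\big)\int_0^\infty\rho\phi\,dt\le\frac1k+Le^{\lambda_1L}.$$

Letting $N\to\infty$ shows that $\int_0^\infty e^{\lambda_1t}\phi(t)\,dt<\infty$. Since $\phi$ is nonincreasing, $\phi(t)\le Ce^{-\lambda_1t}$.

Finally, use (9) with $\varepsilon=(\lambda_1-\lambda)/k$. On $\{\int_0^tc_s\,ds\le b\}$ we have $\Theta_t\ge e^{-(\lambda_1-\lambda)t-kC_\varepsilon b}$. Markov's inequality completes the proof.

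## D Proof of Lemma 2

Define

$$D_n=\sum_{j\ge n}\Gamma^{j-n}\mathbf 1_{\{\zeta_j<\infty\}},\qquad\mathcal J_n=\sigma(J_v:v<nT).$$

We construct $J$ block by block so that

$$\mathbb E[D_n\mid\mathcal J_n]\le\eta/\Gamma.\tag{15}$$

For $n=0$, this is (5). Suppose that $J$ is defined before $nT$ and that (15) holds. In Steps 1–3, all probabilities are conditional on $\mathcal J_n$.

*Step 1: artificial suspensions.* Let $\chi$ be the probability measure on $[nT,(n+1)T)$ defined by

$$\mathbb E[D_n;\zeta_n\in ds]=\mathbb E[D_n;\zeta_n<\infty]\,\chi(ds).$$

If the left side vanishes, let $\chi$ be uniform.

Using fresh randomness extracted from $U$, define a right-continuous process $J^\circ$ on the block as follows. It enters the block in state $1$. On entering, and at each return to $1$, it draws with probability $\eta$ a time from $\chi$. If a time is drawn and is not in the past, $J^\circ$ drops to $0$ at that time. Otherwise it stays at $1$ for the rest of the block. After each drop, it returns to $1$ after an independent exponential time of rate $\lambda$, unless the block ends first.

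Set $J_t=J_t^\circ\mathbf 1_{\{t<\zeta_n\}}$ on the block. This process is adapted. Given $\mathcal J_n$, the process $J^\circ$ on the block is independent of the market.

*Step 2: comparison of path laws.* Let $Q$ be the law of $J^\circ$ on the block, and let $Q_s$ be the law of $(J_t^\circ\mathbf 1_{\{t<s\}})_t$. We claim that

$$\int Q_s\,\chi(ds)\le\frac\Gamma2\,Q.\tag{16}$$

The left side is carried by paths that end in state $0$. Such a path has drop times $s_1,\dots,s_{j+1}$ and return times $t_1,\dots,t_j$, in alternating order. Put

$$A=\prod_{i=1}^j\eta\,\chi(ds_i)\,\lambda e^{-\lambda(t_i-s_i)}\,dt_i.$$

Under $Q$, these paths have measure $A\,\eta\,\chi(ds_{j+1})\,e^{-\lambda((n+1)T-s_{j+1})}$. Under the left side of (16), the last drop is either a drop of $J^\circ$ or the independent cutting time. Their measure is therefore at most $A\,(\eta+1)\,\chi(ds_{j+1})$. The ratio is at most $2e^{\lambda T}/\eta=\Gamma/2$.

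*Step 3: the induction.* Let $\mathcal B$ be a measurable set of paths on the block. By independence, (16) and (15),

$$\mathbb E[D_n;J\in\mathcal B]=\mathbb E[D_n;\zeta_n=\infty]\,Q(\mathcal B)+\mathbb E[D_n;\zeta_n<\infty]\int Q_s(\mathcal B)\,\chi(ds)\le\frac\eta2\,Q(\mathcal B).$$

Also, (15) gives $\mathbb P(\zeta_n=\infty)\ge1/2$, so $\mathbb P(J\in\mathcal B)\ge Q(\mathcal B)/2$. Consequently,

$$\mathbb E[D_n\mid\mathcal J_{n+1}]\le\eta.\tag{17}$$

Since $D_{n+1}\le D_n/\Gamma$, this proves (15) for $n+1$.

*Step 4: proof of (6).* Let $t$ lie in block $n$, and let $s\le T$. If $J_{t+s}=0$, then $J^\circ_{t+s}=0$ or $D_n\ge1$. By (17) and the tower property, the second event has probability at most $\eta$ given $(J_v)_{v\le t}$.

For the first event, condition on the whole market and on $(J_v^\circ)_{v\le t}$. These determine $(J_v)_{v\le t}$. There are three ways to have $J^\circ_{t+s}=0$.

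* A current spell at $0$ lasts beyond $t+s$. This has probability at most $e^{-\lambda s}$.
* A new drop occurs in block $n$. If $J_t^\circ=0$, this has probability at most $\eta$. If $J^\circ_t=1$ and the last entry or return was at $t'$, its probability is $\eta\chi((t,\infty))/(1-\eta\chi([t',t]))\le\eta$.
* A drop occurs in block $n+1$. This has probability at most $\eta$.

Adding the bounds proves (6).

## E Proof of Theorem 1

*Upper bound.* Let $u$ be bounded. We may assume $\lambda^*<\infty$. Suppose that a strategy $(S,c)$ admissible from $x$ sustains $P>1-\hat h(\lambda^*)$. By continuity, there is $\lambda>\lambda^*$ with $P>1-\hat h(\lambda)$.

On $\{\tau(y)>t\}$, the budget constraint gives $\int_0^tc_s\,ds\le xe^y$. By Lemma 1, $\mathbb P(\tau(y)>t)\le C_ye^{-\lambda t}$. Thus $\mathbb E[e^{\lambda'\tau(y)}]<\infty$ for every $y$ and every $\lambda'\in(\lambda^*,\lambda)$. Fixing a typical value of $U$ shows that $f_{z_0}(y;\lambda')<\infty$ for every $y$. This contradicts Proposition 2(a).

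*Lower bound.* If $\lambda^*=0$, take $c=0$. Otherwise, fix $0<\lambda<\lambda_1<\lambda^*$, $\eta\in(0,1)$ and $K>0$. Take $S,q,\delta,C$ from Proposition 2(b) for $\lambda_1$. Let $T$ be any number large enough that $\Gamma=4e^{\lambda T}/\eta<e^{\lambda_1T}$. Define

$$\zeta_n=\inf\{t\in[nT,(n+1)T):S_t<\varepsilon e^{\delta t}\}.$$

Then $\mathbb P(\zeta_n<\infty)\le C\varepsilon^qe^{-\lambda_1nT}$, so (5) holds for small $\varepsilon$.

Let $J$ be given by Lemma 2, and set $c=KJ$. Whenever $J_t=1$, we have $S_t\ge\varepsilon e^{\delta t}$. Hence (3) holds with $x=K/(\varepsilon\delta)$. By (6),

$$\mathcal W_t\ge u(K)\left(\int_0^Th(s)(1-e^{-\lambda s})\,ds-3\eta\right)\quad\text{for all }t\ge0.$$

Let $T\to\infty$, $\eta\downarrow0$, $\lambda\uparrow\lambda^*$ and $K\to\infty$, in this order. We obtain $P^*\ge u(\infty)(1-\hat h(\lambda^*))$. This completes (a) and proves (b), using two-valued consumption in both cases.

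## F Proof of Proposition 3

We have $\log S_t-\delta t=vY_t$, where $Y_t=(\theta-v)t+B_t$. Put $\lambda=(\theta-v)^2/2$ and $d_t=\inf\{s\ge0:Y_{t+s}\ge0\}$. If $d_t\le s\le T$, then $c_{t+s}=K$.

The negative excursions of $Y$ are finite, and their lengths have Itô measure proportional to $l^{-3/2}e^{-\lambda l}\,dl$. On $\{Y_t<0\}$, condition on the age $a$ of the current excursion and on the path before it began. By the last-exit decomposition (see Salminen et al. (2007)), the conditional probability of $d_t>s$ is

$$\frac{\int_{a+s}^\infty l^{-3/2}e^{-\lambda l}\,dl}{\int_a^\infty l^{-3/2}e^{-\lambda l}\,dl}\le e^{-\lambda s}.$$

This conditioning determines the history of $\mathbf 1_{\{Y\ge0\}}$ up to $t$, and hence that of $c$. On $\{Y_t\ge0\}$ we have $d_t=0$. The welfare bound follows.

For the cost, let $\rho=\inf\{s\ge(t-T)_+:Y_s\ge0\}$. Then $c_t=K\mathbf 1_{\{\rho\le t\}}$ and $S_\rho\ge e^{\delta(t-T)}$. Since $e^{rt}\mathcal H_t$ and $\mathcal H_tS_t$ are martingales,

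$$\mathbb E[\mathcal H_tc_t]\le Ke^{|r|T}\,\mathbb E[\mathcal H_\rho;\rho\le t]\le Ke^{|r|T}e^{-\delta(t-T)}.$$

Integrating over $t$ gives the cost bound. The final assertion follows from (7) and Theorem 1.

## G Proof of Proposition 4

Put $\alpha=1-\gamma$ and $g=r+\theta^2/(2\gamma)$. After normalization, $u(c)\le c^\alpha/\alpha$ for all $c$, and there is $k>0$ with $u(c)\ge kc^\alpha$ for $c\ge1$.

Suppose $g\le0$. Hölder's inequality gives

$$\mathbb E[c_t^\alpha]\le\mathbb E[\mathcal H_tc_t]^\alpha\,\mathbb E[\mathcal H_t^{-\alpha/\gamma}]^\gamma=\mathbb E[\mathcal H_tc_t]^\alpha e^{\alpha gt}.$$

By Jensen's inequality,

$$\mathbb E[\mathcal W_t]\le\frac1\alpha\left(h(0)\int_t^\infty\mathbb E[\mathcal H_sc_s]\,ds\right)^\alpha\to0.$$

So no positive floor is sustainable.

Suppose $g>0$. The fund with constant proportion $\theta/(\sigma\gamma)$ satisfies $\mathbb E[S_t^\alpha]=e^{\alpha gt}$. Choose $\ell>0$ with $h(2\ell)>0$, and take an independent Poisson clock of rate $\varepsilon\in(0,\alpha g)$.

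The strategy runs in cycles. A cycle starts by investing $K$ in the fund. It ends at the first ring of the clock at which this investment has at least doubled. Half of the proceeds is put in the risk-free asset and paid out at a constant rate over the next $\ell$ units of time. The other half covers the $K$ needed for the next cycle, and any surplus is left unused. The plan costs at most $K$. A cycle with gross return $y$ yields the payment rate $bKy$, where $1/b=2\int_0^\ell e^{-rs}\,ds$.

Let $2bK\ge1$. At time $t$, condition on the end times and proceeds of all completed cycles, which determine past consumption. Let $a$ be the age of the current cycle. We count only the event that its first ring occurs at an age in $(a,a+\ell]$ and ends the cycle. This event implies that the cycle survives to age $a$, so conditioning on survival only increases its contribution. Conditional welfare is therefore at least

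$$\ell\,h(2\ell)\,k\,(bK)^\alpha\int_a^{a+\ell}\varepsilon e^{-\varepsilon s}\,\mathbb E[S_s^\alpha;S_s\ge2]\,ds.$$

The integrand is positive for $s>0$. It tends to infinity, because $\mathbb E[S_s^\alpha;S_s\ge2]\ge e^{\alpha gs}-2^\alpha$. The integral is thus bounded away from zero uniformly in $a\ge0$. Letting $K\to\infty$ gives $P^*=\infty$.

## H Proof of Theorem 2

**(a)** We start from the full-information optimum for wealth $x$ and a floor $P'$ slightly below $P$. Write it as $c_t=\varphi(\xi_t)$, where $\varphi(y)=I(\bar\nu e^{-y})$. The resolvent equation for $w$ gives

$$\tfrac12\theta^2w''(0)=\beta\big(P'-u(\varphi(0))\big)>0.$$

By the explicit solution, $\bar\nu$ and $\xi_0$ are continuous in $P'$, and $w''(y)$ is continuous in $(y,P')$. Hence there is $k>0$ such that, for all small $\delta$ and all $P'$ near $P$,

$$\xi_0>\delta,\qquad w(y)\ge P'+k\min(y,\delta)^2\quad\text{for all }y\ge0.\tag{18}$$

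All error terms below are uniform for $P'$ near $P$.

*Step 1: pooling near the boundary.* Replace $\varphi$ on $[0,\delta]$ by its average $\bar\varphi$ over that interval. The new consumption is a function of $\xi_t\vee\delta$. Welfare given $\mathcal F_t$ changes by

$$\beta\int_0^\delta G(\xi_t,y)\big(u(\bar\varphi)-u(\varphi(y))\big)\,dy,$$

where $G$ is the $\beta$-resolvent density of $\xi$. This density is Lipschitz in $y\in[0,1]$, uniformly in its first argument. The difference $u(\bar\varphi)-u(\varphi(y))$ is uniformly $o(1)$, and its integral is nonnegative by Jensen's inequality. So the change is at least $-o(\delta^2)$.

Apply the same argument to the $r$-resolvent under the risk-neutral measure. Since $\bar\varphi-\varphi$ has integral zero on $[0,\delta]$, the cost changes by $o(\delta^2)$.

*Step 2: beliefs.* For small $\delta$ and all $t$, we claim that

$$\mathbb P\big(\xi_t\ge\delta/2\mid\xi_s\vee\delta,\ s\le t\big)\ge1/4.\tag{19}$$

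Only the event $\{\xi_t<\delta\}$ needs an argument. Let $a$ be the time since the last visit to $\delta$. For $y<\delta$, let $\mu_y$ be the law of $\xi_a$ started at $y$ and conditioned not to have hit $\delta$. By the last-exit decomposition, the conditional law of $\xi_t$ is $\lim_{y\uparrow\delta}\mu_y$.

The transition kernel of a killed one-dimensional diffusion is totally positive of order two (Karlin and McGregor (1959)). Hence $\mu_y$ is stochastically increasing in $y$. The quasi-stationary law on $[0,\delta)$ is a mixture of the $\mu_y$, so the limit dominates it. After rescaling to $[0,1]$, the drift tends to zero with $\delta$, and the quasi-stationary density tends to $\frac\pi2\cos(\pi y/2)$. This density gives $[1/2,1]$ the mass $1-1/\sqrt2>1/4$, which proves (19).

*Step 3: conclusion.* Take $P'=P-k\delta^2/32$. By (18), (19) and Step 1, the pooled plan satisfies $\mathcal W_t\ge P+k\delta^2/32-o(\delta^2)$. Multiply consumption by a factor $1-o(\delta^2)$ to bring its cost strictly below $x$. Since $u(bc)\ge bu(c)$ for $0\le b\le1$, the resulting plan satisfies (2) for small $\delta$, and

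$$\mathcal W_0\ge V^F(x,P')-o(\delta^2).$$

The function $V^F(x,\cdot)$ is concave. Moreover, $V^F(x,0)>V^F(x,P)$, because the unconstrained optimum is unique and its wealth falls below $\bar x^F(P)$ with positive probability. Therefore

$$V^F(x,P')-V^F(x,P)\ge\frac{k\delta^2}{32P}\big(V^F(x,0)-V^F(x,P)\big).$$

This exceeds the error term for small $\delta$.

**(b)** *Upper bound.* Let $a>c_0$. Then $(\beta u(a)+\theta^2/2)/(\beta+\theta^2/2)>P$. Apply Theorem 1 and (7) with $r=0$ and utility $u(a+\cdot)$. We obtain a plan $c$ of finite cost $x_0$ such that $a+c$ satisfies (2). At any $r>0$, the plan $a+c$ costs at most $a/r+x_0$. Hence $\limsup_{r\downarrow0}r\bar x(P)\le c_0$.

*Lower bound.* Let $c$ be admissible from $x$ and satisfy (2). Put

$$d=1-P,\qquad A_t=\int_0^t(1-u(c_s))\,ds,\qquad M_n=\mathbb E\int_0^\infty\beta e^{-\beta t}\frac{A_t^n}{n!}\,dt.$$

The constraint says that $\mathbb E[\int_s^\infty e^{-\beta t}dA_t\mid\mathcal G_s]\le e^{-\beta s}d/\beta$. Thus $M_1\le d/\beta$. For $n\ge1$, Khas'minskii's argument gives

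$$M_{n+1}=\mathbb E\int_0^\infty\left(\int_s^\infty e^{-\beta t}\,dA_t\right)\frac{A_s^{n-1}}{(n-1)!}\,dA_s\le\frac d\beta M_n.$$

Let $0<k<\beta/d$ and $C_k=(1-kd/\beta)^{-1}$. Summing the exponential series and using the monotonicity of $A$, we get $\mathbb E[e^{kA_t}]\le C_ke^{\beta t}$.

The risk-neutral measure $\mathbb Q$ has relative entropy $\theta^2t/2$ on $\mathcal F_t$. The entropy inequality therefore gives

$$k\,\mathbb E^{\mathbb Q}[A_t]\le\log C_k+(\beta+\theta^2/2)\,t.$$

By the budget constraint and Jensen's inequality,

$$1-u(rx)\le r^2\int_0^\infty e^{-rt}\,\mathbb E^{\mathbb Q}[A_t]\,dt\le\frac{r\log C_k+\beta+\theta^2/2}k.$$

Let $x\downarrow\bar x(P)$, then $r\downarrow0$, and then $k\uparrow\beta/d$. This gives $\liminf_{r\downarrow0}r\bar x(P)\ge c_0$.

*Strict inequality.* As $r\downarrow0$, $m$ tends to $m_0=2\beta/\theta^2$. The integral in (8) is continuous in $(m,\bar\nu)$ and strictly decreasing in $\bar\nu$. So $\bar\nu$ tends to the root $\nu_0$ for $m_0$.

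Integrate by parts in (8), using $du(I(y))=y\,dI(y)$ and $yI(y)\le1$. We find

$$c_1:=\lim_{r\downarrow0}r\bar x^F(P)=(m_0+1)\int_0^1s^{m_0}I(\nu_0s)\,ds>0.$$

Jensen's inequality and $s^{m_0}<s^{m_0-1}$ on $(0,1)$ give

$$1-u(c_1)\le(m_0+1)\int_0^1s^{m_0}\big(1-u(I(\nu_0s))\big)\,ds<\frac{m_0+1}{m_0}\,d=\Big(1+\frac{\theta^2}{2\beta}\Big)d.$$

Together with $c_1>0$, this shows that $c_1>c_0$.

## I Proof of Proposition 5

If $r+\theta_2^2/2>0$, the market formed by the risk-free asset and the second risky asset has $\lambda^*>0$ by (7). Theorem 1 gives a plan in that market which sustains a positive floor. The plan is independent of $B^1$, so observing $B^1$ does not change its welfare.

Suppose $r+\theta_2^2/2<0$. Let $\mathbb P'$ have density $e^{-\theta_1B_t^1-\theta_1^2t/2}$ on $\mathcal F_t$, and put $\mathcal H_t'=e^{-(r+\theta_2^2/2)t-\theta_2B_t^2}$. Every admissible strategy satisfies $\mathbb E'[\mathcal H_t'X_t]\le x$. Since $\mathcal H_t'\to\infty$ in $\mathbb P'$-probability, $X_t\to0$ in $\mathbb P'$-probability.

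The beneficiaries observe the density of $\mathbb P'$. Multiplying their welfare constraint by it and using (10), we obtain $P\le\mathbb E'[\omega(X_t)]\to0$. Thus no positive floor is sustainable.
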